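\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\newenvironment{pf}{\par\emph{Proof.}\ }{\hfill$\Box$\par\smallskip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Short Proofs for Rigid Formations and Forward Motion Tracking of Non-holonomic Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the main results of Peng, Sun, Guo and Geng on forward-moving unicycles. Firstly, convergence of their tracking controller is reduced to one scalar differential inequality. Secondly, one identity between complex velocities shows that a non-parallel formation with prescribed offsets moves as a rigid body if and only if each vehicle has a constant ratio of angular to linear speed. Thirdly, convergence on a directed tree follows from an estimate of the heading error by the position error. The rigid-body criterion is proved with no added hypothesis. The convergence theorems keep the original non-singularity hypotheses and use three further conditions: a mild condition on the saturation function for global convergence, a positive lower bound on the leader's speed for convergence of headings, and bounded inputs on the tree. Counterexamples show that none of the three can be deleted.
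\end{abstract}

\begin{IEEEkeywords}
Non-holonomic vehicles, rigid-body motion, trajectory tracking, leader-follower formation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oordination} of wheeled robots and fixed-wing aircraft is limited by two constraints: the vehicles cannot slide sideways, and often they cannot reverse. It is then natural to ask when a group of such vehicles can move as one rigid body, and how feedback can bring the group to such a motion.

For vehicles of unit speed, Justh and Krishnaprasad \cite{justh} showed that the relative equilibria are straight or circular motions. Sepulchre, Paley and Leonard \cite{spl} stabilized these motions, using the complex notation that we adopt. Sarlette, Bonnabel and Sepulchre \cite{sbs} described constant relative configurations on a general Lie group, and hierarchical formations of unicycles were analyzed in \cite{cmpt}.

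Peng, Sun, Guo and Geng \cite{peng} allowed unequal and time-varying speeds. Their central result is that, apart from parallel and straight line formations, rigid-body motion is equivalent to constant speed ratios \cite[Props.~3(i) and 5]{peng}. They also designed a forward motion tracking controller \cite[Thm.~1]{peng} and used it to reach the formation on a directed tree \cite[Thm.~2]{peng}. (Numbering and comments refer to the arXiv version.) Their criterion is derived from the adjoint action of $SE(2)$, with a case analysis for the sign of the speed. Their tracking proof combines a Lyapunov function with an imported lemma on perturbed systems. The later three-dimensional extension \cite{he} also works with the adjoint action, and related controllers on trees are analyzed by strict Lyapunov functions and cascade theory \cite{mlp}. We know of no earlier simplification of the proofs in \cite{peng}.

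The controller, the definitions and the results reproved here are due to \cite{peng}. Our contributions are the following.
\begin{enumerate}
\item Tracking is proved from one inequality for the distance to the reference, with no cascade theorem (Theorem~\ref{thm:track}). Under the non-singularity hypotheses of \cite{peng}, the errors are locally asymptotically stable. Positions converge globally under Assumption~\ref{as:sigma}, which both saturation functions named in \cite{peng} satisfy. Headings then converge if the leader's speed is bounded away from zero.

\item The rigid-body criterion is proved at full strength from one identity (Theorem~\ref{thm:rigid}). The identity replaces the adjoint computation and the case analysis, and one argument covers offsets given relative to the leader or along a tree.

\item Convergence on a tree is proved by an induction that carries positions and headings only (Theorem~\ref{thm:tree}). Besides the conditions in item 1, it assumes a constant speed ratio of the leader and bounded inputs. The inputs are shown to be bounded when the saturation function is smooth and the leader's speeds have enough bounded derivatives (Proposition~\ref{prop:bounded}).
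\end{enumerate}

Assumption~\ref{as:sigma} and the lower bound on the speed are absent from the theorems of \cite{peng}, and boundedness of the inputs is asserted there rather than assumed. Without these conditions the convergence statements are false, as we show by examples.

Section~\ref{sec:prob} fixes the model. Section~\ref{sec:track} treats tracking, and Section~\ref{sec:form} treats formations. Section~\ref{sec:ex} contains the counterexamples, which are not used in the proofs, and Section~\ref{sec:con} concludes.

\section{Background and Problem Formulation}\label{sec:prob}

\subsection{Notations}

We identify the plane with $\mathbb{C}$, write $\iota$ for the imaginary unit, and put $\langle a,b\rangle=\re(\bar a b)$. A rotation is a unit complex number $R=e^{\iota\theta}$. The \emph{direction} of $a\neq0$ is $a/|a|$. Limits are taken as $t\to\infty$ unless stated otherwise.

A \emph{saturation function} is a bounded map $\sigma:\mathbb{C}\to\mathbb{C}$, of class $C^1$ in the real sense, with $\sigma(\mathbb{R})\subset\mathbb{R}$, $\sigma(0)=0$ and
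\[
s(x):=\langle x,\sigma(x)\rangle/|x|>0\qquad(x\neq0).
\]
As in \cite{peng}, signals are taken to be smooth enough for the control laws to be defined.

\subsection{Problem Description}

Vehicle $i\in\{0,\dots,n\}$ has position $p_i$, heading $R_i=e^{\iota\theta_i}$ and kinematics
\begin{equation}\label{model}
\dot p_i=v_iR_i,\qquad \dot R_i=\iota\omega_iR_i .
\end{equation}
When $v_i>0$ we write $\kappa_i=\omega_i/v_i$ for its curvature. This is the reciprocal of the speed ratio in \cite{peng}, and it stays finite on straight lines. The position of vehicle $i$ in the frame of vehicle $k$ is
\[
p_{ki}=(p_i-p_k)/R_k .
\]
Vehicle $0$ is the leader. The first assumption below is that of \cite{peng} and holds throughout. The second is used only where stated.

\begin{assumption}\label{as:leader}
The functions $v_0$ and $\omega_0$ are bounded, and $v_0(t)>0$ for all $t\ge0$.
\end{assumption}

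\begin{assumption}\label{as:sigma}
Either the restriction of $\sigma$ to $\mathbb{R}$ has $\sigma'(0)>0$, or $\liminf_{|x|\to\infty}s(x)>0$.
\end{assumption}

The examples $\tanh x$ and $x/\sqrt{1+x^2}$ of \cite{peng} have $\sigma'(0)=1$. They may be extended to the plane radially or componentwise.

The problems are to track a moving point with positive speed, to decide when all the $p_{ki}$ can be constant, and to reach such a formation when each follower uses information from one parent.

\section{Two-Vehicle Case: Forward Motion Tracking}\label{sec:track}

\subsection{Control inputs}

We drop the follower's index and let $q(t)$ be a reference point with bounded velocity. For two vehicles, $q=p_0$. With gains $k_1,k_2>0$, put
\begin{equation}\label{virtual}
z=p-q,\qquad u=\dot q-k_1\sigma(z).
\end{equation}
Suppose that $u$ never vanishes, and define a continuous angle $\alpha$ by $R=e^{\iota\alpha}u/|u|$ and $\alpha(0)\in(-\pi,\pi]$. The controller of \cite{peng} is
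\begin{equation}\label{law}
v=|u|,\qquad \omega=\im(\dot u/u)-k_2\sigma(2\sin\alpha).
\end{equation}
Indeed, the intermediate attitude of \cite{peng} is $u/|u|$, and it turns at the rate $\im(\dot u/u)$. The attitude error $R_{01}$ of \cite{peng} is the rotation by $\alpha$. Hence $(R_{01}-R_{01}^T)^\vee=2\sin\alpha$, and the hypothesis $\mathrm{tr}\,R_{01}(0)\neq-2$ means $|\alpha(0)|<\pi$.

\subsection{Stability analysis}

Since $\dot p=e^{\iota\alpha}u$, the errors satisfy
\begin{equation}\label{error}
\begin{aligned}
\dot\alpha&=-k_2\sigma(2\sin\alpha),\\
\dot z&=-k_1\sigma(z)+(e^{\iota\alpha}-1)u .
\end{aligned}
\end{equation}

\begin{thm}\label{thm:track}
Let $\dot q$ be bounded, let $u(t)\neq0$ for all $t$, and let $|\alpha(0)|<\pi$. Under the inputs \eqref{law}, the following hold.

(i) $\alpha\to0$, and either $z\to0$ or $|z|\to\infty$. The zero solution of \eqref{error} is locally asymptotically stable.

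(ii) Under Assumption~\ref{as:sigma}, $z\to0$.

(iii) If $z\to0$ and $\inf|\dot q|>0$, then $R-\dot q/|\dot q|\to0$. For $q=p_0$, this says $R-R_0\to0$.
\end{thm}

\begin{pf}
For $0<|\alpha|<\pi$, the sign of $\dot\alpha$ is opposite to that of $\alpha$. The equation for $\alpha$ is scalar and autonomous, so $|\alpha|$ decreases to $0$. Put $M=\sup|\dot q|+k_1\sup|\sigma|$, which bounds $|u|$. Wherever $z\neq0$,
\begin{equation}\label{radial}
\frac{d}{dt}|z|\le-k_1s(z)+M|\alpha| .
\end{equation}

Fix $0<\varepsilon<L$, and let $m>0$ be the infimum of $s$ on the annulus $\varepsilon\le|x|\le L$. From some time $T$ on, $M|\alpha|\le k_1m/2$, so in the annulus $|z|$ decreases at rate at least $k_1m/2$. Thus, if $|z(t)|<L$ at some $t\ge T$, then $z$ reaches the disc $|x|\le\varepsilon$ and stays there. Unless $|z|\to\infty$, this applies with any $L>\liminf|z|$ and every $\varepsilon<L$, so $z\to0$. If $|\alpha(0)|$ is small enough we may take $T=0$, and the disc is invariant from the start. This proves (i).

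If $\sigma'(0)>0$, then $\alpha$ decays exponentially, and \eqref{radial} gives $|z|\le|z(0)|+M\int_0^\infty|\alpha|\,dt<\infty$. If $\liminf_{|x|\to\infty}s(x)>0$, the preceding argument works with $L=\infty$. This proves (ii).

Finally, $z\to0$ gives $u-\dot q\to0$. As $\inf|\dot q|>0$, the difference of the directions of $u$ and $\dot q$ tends to zero. Together with $\alpha\to0$, this proves (iii).
\end{pf}

\begin{rmk}
The alternative in (i) is an instance of the converging-input converging-state principle \cite{sontag}, and integrability of the driving signal is a familiar condition for cascades \cite{pl}. Inequality \eqref{radial} makes the general theorems unnecessary here.
\end{rmk}

\section{Mobile Formations of Multiple Vehicles}\label{sec:form}

\subsection{Motion under rigid-body constraints}

\begin{definition}[\cite{peng}]
A formation has \emph{strict rigid-body motion}, or is \emph{strict}, if $p_{ki}$ is constant for all $k$ and $i$. It is \emph{parallel} if, moreover, $\re p_{ki}=0$ and $R_i=\pm R_k$ for all $k$ and $i$.
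\end{definition}

The following is the rigid-body velocity formula in complex form.

\begin{proposition}\label{prop:id}
Suppose that $v_k,v_i>0$ and that $p_{ki}$ is constant. Then
\begin{equation}\label{key}
\frac{v_i}{v_k}\,\frac{R_i}{R_k}=1+\iota\kappa_kp_{ki}.
\end{equation}
If $\kappa_k$ is constant, then so are $v_i/v_k$, $R_i/R_k$ and $\kappa_i$.
\end{proposition}

\begin{pf}
Differentiate $p_i=p_k+p_{ki}R_k$ and divide by $v_kR_k$. If the right side of \eqref{key} is constant, so are its modulus $v_i/v_k$ and its direction $R_i/R_k$. Then $\omega_i=\omega_k$, and $\kappa_i=\kappa_kv_k/v_i$ is constant.
\end{pf}

A formation task consists of a directed tree rooted at $0$ and a constant offset $c_i=\bar x_i+\iota\bar y_i$ for each follower $i$. From now on, $j$ denotes the parent of $i$. Offsets given relative to the leader correspond to the tree in which every parent is $0$.

The vehicles move along their \emph{adjoint orbits} if $p_{ji}=c_i$ and $v_i>0$ at all times. By \eqref{key}, this forces
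\[
\theta_i-\theta_j=\mathrm{atan2}(\omega_j\bar x_i,\;v_j-\omega_j\bar y_i)\pmod{2\pi},
\]
which is the definition in \cite{peng}. Conversely, the orbits are constructed down the tree by setting $p_i=p_j+c_iR_j$ and taking $v_i$ and $R_i$ to be the modulus and direction of $\dot p_i$. This requires $1+\iota\kappa_jc_i\neq0$, that is, no follower is placed at its parent's center of turning. We exclude that case, as does \cite[Remark~4]{peng}.

\begin{thm}\label{thm:rigid}
Let the vehicles move along their adjoint orbits.

(i) If $\re c_i\neq0$ for some $i$, the following are equivalent: the formation is strict; all of $\kappa_0,\dots,\kappa_n$ are constant; $\kappa_0$ is constant.

(ii) If $\re c_i=0$ for all $i$, the formation is parallel, and hence strict, whether or not $\kappa_0$ is constant.
\end{thm}

\begin{pf}
If $R_i/R_j$ is constant on every edge, then every vehicle has a constant position and heading in the leader's frame, so the formation is strict.

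(i) If $\kappa_0$ is constant, Proposition~\ref{prop:id}, applied down the tree, shows that every $\kappa_i$ and every $R_i/R_j$ is constant. So the formation is strict.

Conversely, let the formation be strict, and choose $i$ with $\re c_i\neq0$. Since $p_{ij}=-c_iR_j/R_i$ is constant, so is $R_i/R_j$. By \eqref{key}, the point $1+\iota\kappa_j(t)c_i$ stays on one ray from the origin. The line $\{1+\iota\kappa c_i:\kappa\in\mathbb{R}\}$ misses the origin because $\re c_i\neq0$, so it meets that ray only once. Hence $\kappa_j$ is constant. As $p_{j0}$ is constant, Proposition~\ref{prop:id} shows that $\kappa_0$ is constant.

(ii) On every edge the right side of \eqref{key} is real. Thus $R_i/R_j=\pm1$, with a sign that is constant by continuity, and all relative positions are purely imaginary.
\end{pf}

\begin{rmk}
Theorem~\ref{thm:rigid} contains \cite[Props.~3(i)--(iii) and 5]{peng}. The straight line formation is the case $\kappa_0=0$ and needs no exception. The observation that a constant relative heading fixes the speed ratio is from \cite{peng}. The saving lies in \eqref{key}, which replaces the computations of \cite[Props.~1 and 2]{peng} and applies to any ordered pair of vehicles.
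\end{rmk}

\subsection{Distributed formation control}

Write $(p_i^*,R_i^*)$ for the adjoint orbits generated by the leader, and $v_i^*,\omega_i^*$ for their speeds. Follower $i$ applies \eqref{virtual}--\eqref{law} to a point carried by its actual parent:
\begin{equation}\label{ref}
q_i=p_j+c_iR_j,\qquad \dot q_i=(v_j+\iota\omega_jc_i)R_j .
\end{equation}
We denote the resulting variables by $z_i$, $u_i$ and $\alpha_i$.

\begin{rmk}
This is the law invoked in the proof of \cite[Thm.~2]{peng}: the tracking controller with the adjoint orbit relative to the parent as virtual leader. The formula displayed there has $q_i-p_i$ in place of $p_i-q_i$, and $v_jR_j$ in place of $\dot q_i$. We regard these as misprints. The displayed formula gives $v_i=v_j$ at the target, which in general contradicts \eqref{key}.
\end{rmk}

During the transient the parent's curvature need not be constant, so Theorem~\ref{thm:track}(iii) does not identify the follower's limiting heading. The next lemma recovers the heading from the position alone. It is an analogue of Landau's inequality \cite{landau} in which a bound on the turning rate replaces the bound on the acceleration.

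\begin{lemma}\label{lem:heading}
Let $(p,R)$ and $(p^*,R^*)$ solve \eqref{model} with $v\ge0$, $v^*\ge\underline v>0$ and $|\omega|,|\omega^*|\le K$, where $K>0$. Then
\[
|R(t)-R^*(t)|^2\le\frac{32K}{\underline v}\,\sup_{\tau\ge t}|p(\tau)-p^*(\tau)| .
\]
\end{lemma}

\begin{pf}
Put $w=R^*(t)-R(t)$ and assume $\delta=|w|>0$. Then $\langle w,R^*(t)\rangle=\delta^2/2=-\langle w,R(t)\rangle$. On $[t,t+\delta/(4K)]$ each heading moves by at most $\delta/4$, so $\langle w,R^*\rangle\ge\delta^2/4$ and $\langle w,R\rangle\le0$ there. Hence $\langle w,\dot p^*-\dot p\rangle\ge\underline v\delta^2/4$ on this interval. Integration gives $\underline v\delta^3/(16K)\le2\delta\sup_{\tau\ge t}|p(\tau)-p^*(\tau)|$.
\end{pf}

\begin{thm}\label{thm:tree}
Let Assumptions~\ref{as:leader} and \ref{as:sigma} hold, let $\kappa_0$ be constant, and let $\inf v_0>0$. Suppose that each follower has $u_i(t)\neq0$ for all $t$, $|\alpha_i(0)|<\pi$, and bounded inputs $v_i,\omega_i$. Then
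\begin{equation}\label{conv}
p_i-p_i^*\to0,\qquad R_i-R_i^*\to0
\end{equation}
for every $i$. In particular, all relative positions and headings converge to their constant values in the strict formation.
\end{thm}

\begin{pf}
By Proposition~\ref{prop:id}, $\omega_i^*=\omega_0$ is bounded, and $v_i^*$ is a positive constant times $v_0$. For the leader, \eqref{conv} is trivial. Suppose that it holds for the parent $j$ of $i$. Then $q_i-p_i^*\to0$. By \eqref{ref}, $\dot q_i$ is bounded, so Theorem~\ref{thm:track}(ii) gives $p_i-q_i\to0$. Therefore $p_i-p_i^*\to0$, and Lemma~\ref{lem:heading} gives $R_i-R_i^*\to0$. The limiting formation is strict by Theorem~\ref{thm:rigid}.
\end{pf}

The inputs are called saturated in \cite{peng}, but the term $\im(\dot u/u)$ in \eqref{law} differentiates the parent's inputs. A follower at depth $\ell$ thus depends on $\ell$ derivatives of the leader's speeds. It suffices to bound these derivatives. Let $\mathcal B^m$ be the class of $C^m$ functions of time that are bounded together with their first $m$ derivatives.

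\begin{proposition}\label{prop:bounded}
Let the tree have depth $d$, let $\sigma\in C^d$, and let $v_0,\omega_0\in\mathcal B^d$ (for instance, constants). Then boundedness of the inputs follows from the other hypotheses of Theorem~\ref{thm:tree}.
\end{proposition}

\begin{pf}
We show by induction that the inputs at depth $\ell$ lie in $\mathcal B^{d-\ell}$. Let $i$ have depth $\ell\ge1$ and put $m=d-\ell+1\ge1$. By \eqref{model} and \eqref{ref}, $\dot q_i\in\mathcal B^m$. By Theorem~\ref{thm:track}, $z_i,\alpha_i\to0$. Differentiating \eqref{error} repeatedly then gives $z_i,\alpha_i,u_i\in\mathcal B^m$.

Theorem~\ref{thm:tree} applies to the path from $0$ to $j$, so $f=q_i-p_i^*\to0$. Also $\ddot f$ is bounded, because $\dot p_i^*$ is a constant multiple of $v_0R_0$. For each $h>0$, Taylor's formula gives
\[
|\dot f(t)|\le|f(t+h)-f(t)|/h+h\sup|\ddot f| ,
\]
so $\dot f\to0$ (this is Barbalat's argument). Hence $u_i-\dot p_i^*\to0$. Since $\inf v_i^*>0$ and $u_i$ is continuous and never zero, $\inf|u_i|>0$. Now \eqref{law} gives $v_i,\omega_i\in\mathcal B^{m-1}$.
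\end{pf}

\begin{rmk}
The proof of Theorem~\ref{thm:tree} also covers a parallel formation with varying $\kappa_0$, provided that $\inf v_i^*>0$ for all $i$. Indeed, $\omega_i^*=\omega_0$ by Theorem~\ref{thm:rigid}(ii).
\end{rmk}

\section{Counterexamples}\label{sec:ex}

Each example satisfies Assumption~\ref{as:leader}, $u\neq0$ and $|\alpha(0)|<\pi$, and violates just one of our three additional conditions. We take $k_1=k_2=1$.

\subsection{The saturation function}

Let $p_0(t)=t$ and $\sigma(x)=|x|^2x/(1+|x|^2)^3$. This is a saturation function in the sense of \cite{peng}, and
\[
|\sigma(x)|\le\min\{1/8,\;|x|^3,\;|x|^{-3}\}.
\]
In particular, $u=1-\sigma(z)\neq0$. Take $\alpha(0)=1/4$ and $z(0)=13\iota$. From $\dot\alpha\ge-8\alpha^3$ we get $\alpha\ge1/(4\sqrt{1+t})$. While $y=\im z$ is positive,
\[
\dot y\ge\sin\alpha-|\sigma(z)|\ge\frac1{8\sqrt{1+t}}-\frac1{y^3}.
\]
Put $b=12+\sqrt{1+t}/8$. Then $b^3>18\sqrt{1+t}$, so $y\ge b$ implies $\dot y>1/(16\sqrt{1+t})=\dot b$. Since $y(0)>b(0)$, we have $y>b$ for all time, and $|z|\to\infty$. Thus Assumption~\ref{as:sigma} cannot be deleted.

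\subsection{The lower bound on the leader's speed}

In the remaining examples, $\sigma(x)=x/\sqrt{1+|x|^2}$, and $\rho$ solves $\dot\rho=-\sigma(\rho)$ with $\rho(0)=1$. Then $e^{-t}\le\rho\le1$, and $(z,\alpha)=(\rho,0)$ solves \eqref{error} for any reference.

Let $R_0=1$ and $v_0=\sigma(\rho)/2$, which is positive and tends to zero. Along this solution $u=-\sigma(\rho)/2\neq0$, so $R=-R_0$ for all time. The position converges, but the heading error stays equal to $\pi$.

\subsection{The bound on the inputs}

Consider the chain $0\to1\to2$ with $c_1=c_2=-1$ and
\[
v_0=\omega_0=3+\sin e^{2t},
\]
so that $\kappa_0=1$ and $v_0\ge2$. Take $(z_1,\alpha_1)=(\rho,0)$ and $(z_2,\alpha_2)=(0,0)$. Then $u_1=(1-\iota)v_0R_0-\sigma(\rho)$, and $1<v_1<7$. Since $\dot u_1=(1-\iota)\dot v_0R_0+O(1)$,
\[
\omega_1=-\sqrt2\,v_1^{-2}\,\dot v_0\,\sigma(\rho)\sin(\theta_0-\pi/4)+O(1).
\]
Here $\dot v_0=2e^{2t}\cos e^{2t}$ and $\sigma(\rho)\ge e^{-t}/\sqrt2$. As $2\le\dot\theta_0\le4$, there are arbitrarily late intervals of length $\pi/6$ on which $\sin(\theta_0-\pi/4)\ge1/2$. On each sufficiently late one, $\cos e^{2t}$ takes both values $\pm1$. Hence $\omega_1$ is unbounded above and below.

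Finally, $u_2=(v_1-\iota\omega_1)R_1\neq0$, so $R_2/R_1$ is the direction of $v_1-\iota\omega_1$. It has both $\iota$ and $-\iota$ as limit points. Therefore $p_{21}=R_1/R_2$ does not converge, and no strict formation is reached.

\section{Conclusion}\label{sec:con}

The rigid-body criterion of \cite{peng} follows, with no added hypothesis, from the identity \eqref{key}. Its two convergence theorems follow from the scalar inequality \eqref{radial} and the heading estimate of Lemma~\ref{lem:heading}. Beyond the original hypotheses, we used Assumption~\ref{as:sigma} for global convergence, a lower bound on the leader's speed for the headings, and bounded inputs on the tree. The examples show that the conclusions can fail when any one of these is omitted.

\end{document}
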